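# Selecting Conditional Average Treatment Effect Estimators from the Ambiguity Radius Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

The Distributionally Robust Metric of Huang et al. chooses among Conditional Average Treatment Effect (CATE) estimators without fitting nuisance models. It replaces the counterfactual part of the risk by a worst case over a ball whose radius is the Kullback–Leibler (KL) divergence between the treated and control covariates. We ask how well one can select using only estimates of such radii. We show that the confounding bias of the risk is the derivative of the radius when one arm is reweighted by its outcomes. Any black-box KL estimator therefore yields a selection metric, with no worst case left in it. If radii are available to accuracy $\delta$, the minimax regret has exact order $\delta\log^\beta(1/\delta)$, where $\beta=0,1,2,3$ for the $\chi^2$, KL, squared Hellinger and Jensen–Shannon divergences. With Wasserstein radii it does not tend to zero. Conversely, counterfactual means of accuracy $\delta$ determine the KL radius to exact order $\delta\log\log(1/\delta)$. Up to these factors, estimating the radius and estimating the counterfactual term are the same problem.

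## 1 Introduction

A CATE estimator cannot be validated by comparing predictions with labels, because each unit reveals only one potential outcome. The standard metrics build substitute labels from fitted outcome and propensity models [6, 23], and these models must themselves be chosen.

Huang, Leung, Wang, Li and Wu [10] avoid this step. Their Distributionally Robust Metric (DRM) bounds the counterfactual part of a candidate's risk over a KL ball. Apart from predictions, treatments and outcomes, it needs only the two KL divergences between the covariate distributions of the arms. They regard these radii as tuning constants, and they list the error in estimating them and the use of other divergences as future work. This suggests a question: ***If we can estimate the ambiguity radius, how much of the selection problem have we already solved?*** There are two difficulties.

***Challenge 1: The radius ignores the outcome.*** Two studies can have the same radii and the same law of treatment and outcome, yet have opposite effects. A radius estimator can help only if it is run on groups formed with the help of the outcome.

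***Challenge 2: The estimator is a black box.*** Its errors need not vary smoothly from one input to the next, so comparing its outputs on similar inputs amplifies them. We need to know how much amplification is unavoidable.

**Contributions.** (1) We express the counterfactual term of the risk exactly through the slope of the radius (Proposition 4.1). (2) We construct a Radius Slope Metric (RSM) from any KL estimator and give an unimprovable dependence on that estimator's error (Theorem 4.3). (3) Our main result determines the minimax regret of radius-only selection for four standard divergences, including the logarithmic factors (Theorem 4.4). (4) We give a sharp reduction in the opposite direction (Theorem 4.5).

## 2 Background of Radius-Only Selection

A unit has covariates $X\in\mathbb R^d$, treatment $T\in\{0,1\}$ and potential outcomes $Y^0,Y^1$. Write
$$\pi_t(x)=P(T=t\mid X=x),\quad \mu_t(x)=\mathbb E[Y^t\mid X=x],\quad \tau=\mu_1-\mu_0,\quad u_t=P(T=t).$$

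**Assumption 2.1.** We observe $Y=Y^T$. For $t\in\{0,1\}$, we have $Y^t\in[0,1]$, $Y^t\perp T\mid X$ and $\pi_t\ge\eta$, where $\eta\in(0,1/4]$ is fixed.

The candidates $\hat\tau_1,\dots,\hat\tau_J$ are fixed functions with values in $[-1,1]$. The Precision of Estimating Heterogeneous Effects (PEHE) is
$$\mathcal R(\hat\tau)^2=\mathbb E[(\hat\tau-\tau)^2]=\mathbb E[\hat\tau^2]-2\mathbb E[\hat\tau\tau]+\zeta,\qquad \zeta=\mathbb E[\tau^2].$$
As in [10], the regret of choosing $\hat\tau$ is $\mathcal R(\hat\tau)-\min_j\mathcal R(\hat\tau_j)$. The hard parts of $\mathbb E[\hat\tau\tau]$ are the counterfactual terms $\mathbb E[\hat\tau(X)Y^t\mid T=1-t]$. DRM bounds them using the radii
$$\epsilon_t=D_{KL}(P^{1-t}\,\|\,P^t),\qquad P^t=\text{law of }X\text{ given }T=t.$$

For a weight $a=a(X,T,Y)\ge0$ with $0<\mathbb Ea<\infty$, let $P_a$ be the covariate law with density $\mathbb E[a\mid X]/\mathbb Ea$ relative to the law of $X$. For bounded $a$, we sample from $P_a$ by keeping each unit with probability proportional to $a$. No model is needed.

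**Definition 2.2 (Radius-only selector).** Fix a divergence $D$ and $\delta\ge0$. A radius-only selector knows the law of $V=(\hat\tau_1(X),\dots,\hat\tau_J(X),T,Y)$. For any weights $a(V),b(V)$, it may query $D(P_a\|P_b)$ and receive an answer with arbitrary error of size at most $\delta$. It may randomize and make unlimited queries. Let $\mathrm{Reg}_D(\delta)$ be the minimax expected regret of such selectors. The worst case is over laws satisfying Assumption 2.1, finite candidate lists and admissible answers.

DRM is a radius-only selector with two queries. We write $D_f(P\|Q)=\int f(dP/dQ)\,dQ$ for convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$. Throughout, $\ell=\log(1/\delta)$. Constants in $C$, $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $\eta$ and $f$.

## 3 Related Work

**CATE estimator selection.** The leading guarantees, for causal Q-aggregation [15] and for relative-error comparison [9], use doubly robust scores. Their errors involve products of nuisance errors. For average effects, such products are unavoidable when only the accuracy of the fitted nuisances is known [11]. Our guarantee needs only the accuracy of scalar divergence estimates. Section 5 recovers the doubly robust metric as a special case and gives a regime where RSM succeeds although neither nuisance can be learned.

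**Divergences in causal inference.** Divergences have been used to bound generalization error [24], to bound hidden confounding [12, 14] and to measure overlap [5]. Density ratio estimates yield both divergence estimates [20] and effect estimates [17], but that route passes through an estimated function. Carone et al. [4] and Jordan et al. [13] numerically differentiate a target functional to obtain its influence function. The closest statistical parallel is the work of Zeng et al. [25], whose lower bound for average effects with discrete covariates has the form familiar from KL estimation [3]. We know of no earlier black-box reduction between the two problems.

**Techniques.** Recovering a functional from inexact values of others is the subject of optimal recovery [19], and our lower bounds use moment matching in the manner of [16]. Integral relations between divergences are well known [21, 22]. In particular, identity (5) below is a form of the relation between KL and $\chi^2$ studied in [21]. The tournament argument is standard for imprecise comparisons [1].

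## 4 The Radius Slope Metric

We first recover the PEHE from exact radii (Section 4.1). We then allow estimated radii (Section 4.2) and determine the best possible regret (Section 4.3).

### 4.1 Recovering the PEHE from the Radius

Fix a function $h$ with $|h|\le1$. Put $Z=h(X)Y$ and $z_t=\mathbb E[Z\mid T=t]$. For $|s|<1$, let $P^{t,s}=P_a$ with $a=\mathbf 1\{T=t\}(1+sZ)$, and define
$$\epsilon_t(s)=D_{KL}(P^{1-t}\,\|\,P^{t,s}).$$
Thus $\epsilon_t(0)$ is the radius used by DRM.

**Proposition 4.1.** *For $t\in\{0,1\}$,*
$$\epsilon_t(s)=\epsilon_t+\log(1+sz_t)-\mathbb E\big[\log(1+sh(X)\mu_t(X))\mid T=1-t\big].\tag{1}$$
*Consequently $\mathbb E[h(X)Y^t\mid T=1-t]=z_t-\epsilon_t'(0)$, and*
$$\mathbb E[h\tau]=z_1-z_0-u_0\,\epsilon_1'(0)+u_1\,\epsilon_0'(0).\tag{2}$$

Appendix A.1 gives the proof. With $h=\hat\tau$, the slope of the radius equals the gap between the factual and counterfactual terms.

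### 4.2 Establishing the Radius Slope Metric

**Step 1: Differentiating an inexact radius.** A central difference would turn error $\delta$ into error of order $\delta^{2/3}$. We use Riesz's interpolation formula instead. For $k=1,\dots,2N$, set
$$\theta_k=\frac{(2k-1)\pi}{2N},\qquad s_k=\frac{\sin\theta_k}{2},\qquad w_k=\frac{(-1)^{k+1}}{2N\sin^2(\theta_k/2)}.$$

**Lemma 4.2.** *If $\mathbb E|\hat\epsilon_{t,k}-\epsilon_t(s_k)|\le\delta$ for every $k$, then*
$$\mathbb E\Big|\sum_kw_k\hat\epsilon_{t,k}-\epsilon_t'(0)\Big|\le2N\delta+2^{2-N}.$$

Appendix A.1 gives the proof. The errors may be biased and dependent, so the same data can serve at every node.

**Step 2: Assembling the metric.** Given $n$ i.i.d. validation units, put $n'=\lfloor\eta n/6\rfloor$.

> **Algorithm 1: Using RSM for CATE Estimator Selection**
>
> For each candidate $\hat\tau$, set $Z_i=\hat\tau(X_i)Y_i$ and do the following.
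> 1. For each $t$ and $k$, keep each unit of arm $t$ independently with probability $\frac23(1+s_kZ_i)$.
> 2. Obtain $\hat\epsilon_{t,k}$ by running a KL estimator on the covariates of the first $n'$ units of arm $1-t$ and the first $n'$ kept units. Use $0$ if either group is too small.
> 3. Let $\hat d_t$ be $\sum_kw_k\hat\epsilon_{t,k}$ clipped to $[-2,2]$.
> 4. With $\hat u_t,\hat z_t$ the sample versions of $u_t,z_t$ (zero for an empty arm), compute
> $$\mathcal R^{RSM}(\hat\tau)=\frac1n\sum_i\hat\tau(X_i)^2-2\big(\hat z_1-\hat z_0-\hat u_0\hat d_1+\hat u_1\hat d_0\big).\tag{3}$$
>
> Return the candidate with the smallest value.

**Theorem 4.3.** *Let $\delta\in[1/n,1/2]$, $N=\lceil\log_2(1/\delta)\rceil$ and $h=\hat\tau$. Suppose that for each $t$ and $|s|\le1/2$ we have an estimator of $\epsilon_t(s)$ with mean absolute error at most $\delta$, based on $n'$ independent draws from each of $P^{1-t}$ and $P^{t,s}$. Then*
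$$\mathbb E\big|\mathcal R^{RSM}(\hat\tau)-(\mathcal R(\hat\tau)^2-\zeta)\big|\lesssim\delta\ell+n^{-1/2}.\tag{4}$$
*The term $\delta\ell$ cannot be improved. For every small $\delta$ and every $n$, there is a model on which such estimators exist for $\hat\tau\equiv1$, but every estimator of $\mathcal R(\hat\tau)^2-\zeta$ has worst-case mean absolute error $\gtrsim\delta\ell$.*

Appendix A.4 gives the proof. If the hypothesis holds for every candidate, the expected excess PEHE of Algorithm 1 is at most $J$ times the bound in (4).

### 4.3 Determining the Optimal Regret

In the setting of Definition 2.2, pairwise comparisons remove the dependence on $J$ and control the regret itself. The best achievable order depends on the divergence.

**Theorem 4.4.**

*(i) As $\delta\to0$, $\mathrm{Reg}_{D_f}(\delta)\asymp\delta\log^\beta(1/\delta)$ with the following exponents.*

| Divergence | $f(x)$ | $\beta$ |
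|---|---|---|
| $\chi^2$ | $(x-1)^2$ | 0 |
| Kullback–Leibler | $x\log x$ | 1 |
| Squared Hellinger | $\frac12(\sqrt x-1)^2$ | 2 |
| Jensen–Shannon | $\frac x2\log x-\frac{1+x}2\log\frac{1+x}2$ | 3 |

*(ii) If $f$ is analytic at $1$ and $f''(1)>0$, then $\delta\lesssim\mathrm{Reg}_{D_f}(\delta)\lesssim\delta\log^3(1/\delta)$ as $\delta\to0$.*

*(iii) For every Wasserstein distance, $\mathrm{Reg}_D(\delta)\ge1/24$ for all $\delta>0$. If weights may not depend on $Y$, this bound holds for every divergence, even at $\delta=0$.*

Appendix A.2 proves the upper bounds and Appendix A.3 the lower bounds. For KL, the selector makes $4N$ queries per pair of candidates, where $N=\lceil\log_2(1/\delta)\rceil$. Its regret is at most $8(N+2)\delta$, whatever the values of $J$, $d$ and $\eta$. The second statement of (iii) applies to DRM.

**Discussion on the converse.** Could the radius be much harder to estimate than the counterfactual term? From $(X,T)$ alone we can manufacture a study. Its treated group is drawn with weight $a(T)$. Its controls are drawn with weight $b(T)$ and given an outcome $o(T)\in[0,1]$. Its counterfactual term is
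$$\psi_{a,b,o}=\int\frac{\mathbb E[bo\mid X]}{\mathbb E[b\mid X]}\,dP_a.$$
Let $\psi(c)$ denote this term when $P_a=P^1$, $o=T$ and $b=cT/u_1+(1-c)(1-T)/u_0$. The controls then have mean outcome $c$, so $\psi(c)-c$ is the confounding bias.

**Theorem 4.5.** *We have*
$$\epsilon_0=\int_0^1\frac{\psi(c)-c}{c(1-c)}\,dc.\tag{5}$$
*Given $u_1$ and every $\psi_{a,b,o}$ to within $\delta$, the minimax error in recovering $\epsilon_0$ is $\asymp\delta\log\log(1/\delta)$ as $\delta\to0$.*

Appendix A.5 gives the proof.

## 5 Examples

**Pseudo-outcome metrics are slopes of radius estimators.** Put $r_s=\pi_{1-t}/(\pi_t(1+sh\mu_t))$. Up to a constant in $s$, equation (1) equals
$$\log(1+sz_t)+u_{1-t}^{-1}\,\mathbb E[\mathbf 1\{T=1-t\}\log r_s].$$
The plug-in estimator uses sample means and the ratio $\tilde r_s$ built from fitted $\tilde\pi,\tilde\mu$. The variational estimator of [20] also adds $\mathbf 1\{T=1-t\}-\mathbf 1\{T=t\}(1+sZ)\tilde r_s$ inside the last mean. With the exact derivative of the latter, the estimate of $z_t-u_{1-t}\epsilon_t'(0)$ is the sample mean of
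$$\mathbf 1\{T=t\}Z+\mathbf 1\{T=1-t\}h\tilde\mu_t+\mathbf 1\{T=t\}\tilde r_0(Z-h\tilde\mu_t)=h\Big(\tilde\mu_t+\frac{\mathbf 1\{T=t\}}{\tilde\pi_t}(Y-\tilde\mu_t)\Big).$$
Hence (3) becomes the squared doubly robust pseudo-outcome metric, up to a term common to all candidates. The plug-in estimator omits the third summand and gives the regression-adjusted metric.

**Selection when nuisances cannot be learned.** Let $X$ take $K$ values, with $K\to\infty$. For pairs of laws with a fixed bound on the likelihood ratio, KL can be estimated with uniformly vanishing mean squared error from $n'$ draws of each law whenever $n'\log K/K\to\infty$ [3]. Our pairs have ratio at most $3/\eta^2$. By Theorem 4.3, for fixed $J$, the expected regret of RSM therefore vanishes uniformly once $n\log K/K\to\infty$.

This allows $n=o(K)$. For uniform $X$, most covariate values are then never seen, so neither $\pi_t$ nor $\mu_t$ has a uniformly consistent estimator. The threshold agrees with the lower bound for average effects in [25].

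## 6 Conclusion

A routine that estimates the ambiguity radius can also estimate the counterfactual term that the radius was introduced to bound. The conversion costs a factor $\log^\beta(1/\delta)$ determined by the divergence. For KL, the reverse conversion costs $\log\log(1/\delta)$. Nuisance-free selection can thus have vanishing regret, and its statistical difficulty lies in estimating the radius.

**Limitations and future work.** The results assume unconfoundedness. Without it, RSM targets the covariate-adjusted contrast and gives no protection against hidden bias. The KL estimator must be accurate on the reweighted pairs, whose regularity depends on the outcome regression and the candidate. Theorem 4.4 compares divergences at equal accuracy, and reaching that accuracy may take different sample sizes for different divergences and weights. We report no experiments. Testing RSM with nearest-neighbor KL estimators [2] is a natural next step.

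## Appendix A: Proofs

Write $[s^k]F$ for the $k$th Taylor coefficient of $F$ at zero. We use four classical facts.

- **(F1) Riesz [18].** A trigonometric polynomial $S$ of degree at most $N$ satisfies $S'(0)=\frac12\sum_kw_kS(\theta_k)$. Taking $S(\theta)=\sin N\theta$ gives $\sum_k|w_k|=2N$.
- **(F2) Bernstein and Markov [7].** Let $p$ be a polynomial of degree at most $N$ with $|p|\le1$ on $[-1,1]$. Then $|p'(0)|\le N$ and $|p'|\le N^2$ on $[-1,1]$. Also $|p(z)|\le(1+\sqrt2)^N$ for complex $|z|\le1$.
- **(F3) Bernstein [7].** Functions that are analytic and uniformly bounded on a fixed complex neighborhood of an interval have Chebyshev coefficients that decay at a uniform geometric rate.
- **(F4) Carathéodory [8].** If $F$ is analytic with positive real part on the unit disc, and $F(0)$ is real, then $|[s^k]F|\le2F(0)$ for all $k$.

### A.1 Proofs of Proposition 4.1 and Lemma 4.2

Assumption 2.1 gives $\mathbb E[Z\mid X,T=t]=h\mu_t$. Hence
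$$\frac{dP^{t,s}}{dP^t}=\frac{1+sh\mu_t}{1+sz_t},$$
which proves (1). Differentiation gives $\epsilon_t'(0)=z_t-\mathbb E[h\mu_t\mid T=1-t]$. By unconfoundedness, the last expectation equals $\mathbb E[hY^t\mid T=1-t]$. Thus $\mathbb E[hY^t]=z_t-u_{1-t}\epsilon_t'(0)$, and (2) follows.

For the lemma, apply (F1) to $S(\theta)=p(\frac12\sin\theta)$. This gives $p'(0)=\sum_kw_kp(s_k)$ whenever $\deg p\le N$. By (1), $|[s^j]\epsilon_t|\le2/j$ for $j\ge1$. The degree-$N$ Taylor polynomial of $\epsilon_t$ therefore has error at most $2^{1-N}/N$ on $[-\frac12,\frac12]$. The total error is at most $\sum_k|w_k|\,(\delta+2^{1-N}/N)=2N\delta+2^{2-N}$. ∎

We also record that, for $|s|\le1/2$,
$$\Lambda^{-1}\le dP^{t,s}/dP^{1-t}\le\Lambda,\qquad\Lambda=3/\eta^2.\tag{6}$$

### A.2 Proof of Theorem 4.4: Upper Bounds

**Lemma A.1.** *Let $F$ be analytic and bounded by $C$ on a fixed complex neighborhood of $[0,1]$. If $|F|\le2\delta$ on $[0,1]$, then $|F'|\lesssim\delta\ell^2$ on $[0,1]$.*

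*Proof.* By (F3) and (F2), a Chebyshev truncation $p$ of degree $O(\ell)$ satisfies $|F-p|\le\delta$ and $|F'-p'|\le\delta$ on $[0,1]$. Apply Markov's inequality to $p$, which is bounded by $3\delta$. ∎

**Reduction to one linear functional.** For $i<j$, put $g=\hat\tau_i-\hat\tau_j$. If $g=0$ almost surely, declare either candidate the winner. Otherwise reweight the whole law by $|g(X)|/\mathbb E|g|$, and take $h=\operatorname{sign}g$. Assumption 2.1 still holds. Queries about the new law are allowed, since they amount to multiplying both weights by $|g|$.

Suppose we can find $\mathbb E[h\tau]$ under the new law to within $e$. Then we know the original $\mathbb E[g\tau]$ to within $e\,\mathbb E|g|$. With $\mathcal R_i=\mathcal R(\hat\tau_i)$, we have $\mathbb E|g|\le\mathcal R_i+\mathcal R_j$. So we know $\mathcal R_i^2-\mathcal R_j^2$ to within $2e(\mathcal R_i+\mathcal R_j)$. Declare a winner by the sign of this estimate. The winner's $\mathcal R$ exceeds the loser's by at most $2e$.

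Select a candidate with the most wins. It beats each rival directly or through one intermediary, since otherwise that rival would have more wins. Its regret is therefore at most $4e$. It remains to bound $e$. All quantities below refer to the reweighted law.

**KL.** Apply (2) and Lemma 4.2 with $N=\lceil\log_2(1/\delta)\rceil$. Since $u_0+u_1=1$, we get $e\le(2N+4)\delta$.

**$\chi^2$.** Take $b=\mathbf 1\{T=t\}$ and $a_\pm=1\pm bZ$. Then
$$\frac{(\mathbb Ea_\pm)^2}{u_t}\big(1+\chi^2(P_{a_\pm}\|P_b)\big)=\mathbb E\frac{(1\pm\pi_th\mu_t)^2}{\pi_t}.$$
Each right side is known to within $4\delta/\eta$, and their difference is $4\mathbb E[h\mu_t]$. Hence $e\le4\delta/\eta$.

In the next two cases the selector computes with any law that is compatible with its information. It suffices to compare two compatible laws. Their query values differ by at most $2\delta$.

**Squared Hellinger.** Let $P=P^{1-t}$, $Q=P^{t,s_k}$ and $\rho=dQ/dP$. Mixing normalized weights allows us to query
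$$H(c)=D_f\big(P\,\|\,cP+(1-c)Q\big)=1-\mathbb E_P\sqrt{c+(1-c)\rho},\qquad c\in[0,1].$$
By (6), $H$ is analytic and uniformly bounded within distance $1/(2\Lambda^2)$ of $[0,1]$.

As $R\to\infty$, $\int_0^R(x(x+\rho))^{-1/2}dx=\log(4R/\rho)+o(1)$. Therefore
$$-\log\rho=\int_0^\infty\big[(x+\rho)^{-1/2}-(x+1)^{-1/2}\big]x^{-1/2}\,dx.$$
Integrating by parts and taking $\mathbb E_P$ gives
$$D_{KL}(P\|Q)=\int_0^\infty\Big[H(0)-\sqrt{1+x}\,H\Big(\frac x{1+x}\Big)\Big]x^{-3/2}\,dx.$$

Let $F$ be the difference of the functions $H$ for two compatible laws. Then $|F|\le2\delta$ and $F(1)=0$, and Lemma A.1 gives $|F'|\lesssim\delta\ell^2$. The two KL values thus differ by at most a constant times
$$\delta\int_0^1\min(1,\ell^2x)\,x^{-3/2}dx+\delta\int_1^\infty\big[x^{-3/2}+x^{-1}\min(1,\ell^2/x)\big]dx\lesssim\delta\ell.$$
The KL case, applied at accuracy $C\delta\ell$, gives $e\lesssim\delta\ell^2$.

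**Analytic $f$, including Jensen–Shannon.** Take
$$b=\mathbf 1\{T=t\}/u_t,\qquad a=(1-c)\,b\,(1+s(Z-z_t))+c.$$
For $|s|\le1/2$ and $c\in[0,1]$, these weights are nonnegative with mean one. Put $A=h\mu_t-z_t$ and $B=u_t/\pi_t-1$. Both are bounded and have $P^t$-mean zero. The query equals
$$\Phi(s,c)=\mathbb E_{P^t}f(1+sA+cB-scA).$$
It follows that
$$\partial_s\partial_c\Phi(0,0)=f''(1)\,\mathbb E_{P^t}[AB]=f''(1)\big(\mathbb E[h\mu_t]-z_t\big).$$

For some $r=r(f,\eta)\le1/2$, the function $\Phi$ is analytic and bounded by $C$ on the complex polydisc of radius $2r$. Take the difference of $\Phi$ for two compatible laws. Let $p$ be its Taylor truncation to degree $N=\lceil\log_2(1/\delta)\rceil$ in each variable. Then $|p|\le2\delta+C2^{-N}\lesssim\delta$ on $[-r,r]\times[0,r]$. Bernstein's inequality in $s$ and Markov's inequality in $c$ give $|\partial_s\partial_cp(0,0)|\lesssim N\cdot N^2\delta$. Truncation does not change this derivative, so $e\lesssim\delta\ell^3$. ∎

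### A.3 Proof of Theorem 4.4: Lower Bounds

Throughout, $X$ is uniform on $[0,1]$, $Y^0=1/2$ and $Y^1\in\{0,1\}$.

**Lemma A.2.** *Suppose two such laws give the same distribution to $(T,Y)$ and have average effects that differ by $\Delta>0$. Suppose also that every permitted query with weights depending on $(T,Y)$ differs between them by at most $\delta$. Then the minimax regret is at least $\Delta/6$.*

*Proof.* Let $m$ be the midpoint of the two average effects, and take the constant candidates $m\pm\frac12$. The law of $V$ is the same in both cases, and the answers can be made the same. Each law favors a different candidate, by $\Delta$ in PEHE. The two values of $\mathcal R$ sum to at most $3$, so a wrong choice has regret at least $\Delta/3$. Under one of the laws, the choice is wrong with probability at least $1/2$. ∎

**Part (iii).** Use two equally likely types of covariate value, with
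$$(\pi_1,\mu_1)=\big(\tfrac14,\tfrac12\pm\tfrac38\big)\quad\text{and}\quad(\pi_1,\mu_1)=\big(\tfrac34,\tfrac12\mp\tfrac18\big).$$
The laws of $(T,Y)$ and of $(X,T)$ do not depend on the sign, and the average effects are $\pm1/8$. Lemma A.2 settles the case of weights that ignore $Y$.

Now let the types alternate on intervals of length $1/(2M)$. Every $P_a$ gives mass $1/M$ to each period, so every Wasserstein radius is at most $1/M$. Take $M\ge1/\delta$ and apply Lemma A.2 again.

For parts (i) and (ii) we need a signed measure that extracts a Taylor coefficient.

**Lemma A.3.** *For $N\ge1$ there is a signed measure $\sigma_N$ on $[-\frac18,\frac18]$, of total variation at most $48^N$, such that $\int p\,d\sigma_N=[s^N]p$ whenever $\deg p\le2N$. If a power series $F$ satisfies $|[s^k]F|\le C(k+1)^3$ for all $k$, then*
$$\Big|\int F\,d\sigma_N-[s^N]F\Big|\lesssim N^3(3/4)^N.$$

*Proof.* Suppose $\deg p\le2N$ and $|p|\le1$ on $[-\frac18,\frac18]$. By (F2) and Cauchy's estimate, $|[s^N]p|\le8^N(1+\sqrt2)^{2N}\le48^N$. The Hahn–Banach and Riesz representation theorems give $\sigma_N$. The terms of $F$ beyond degree $2N$ sum to $O(N^364^{-N})$ on the interval. ∎

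**Step 1: Homogeneous integrands.** Identify $v=(x,y,q)\in(0,\infty)^3$, after division by $|v|=x+y+q$, with the probabilities of the cells $(T,Y)=(1,1),(1,0),(0,\frac12)$. Any law $\lambda$ on the simplex is the law of $\Theta(X)$ for some measurable $\Theta$. Use $\Theta(X)$ as the conditional cell probabilities. The average effect is then $\int G_*\,d\lambda$, where
$$G_*(v)=\frac{|v|(x-y)}{2(x+y)}.$$

A weight $a(T,Y)$ normalized to mean one gives a linear form $L_a(v)=a_1x+a_2y+a_3q$ with nonnegative coefficients. Moreover,
$$D_f(P_a\|P_b)=\int G_{a,b}\,d\lambda,\qquad G_{a,b}=L_b\,f(L_a/L_b).$$
Both $G_*$ and $G_{a,b}$ are homogeneous of degree one. All cell probabilities below are at least $1/5$, so normalization ensures
$$1\le a_1+a_2+a_3\le5,\qquad 1\le b_1+b_2+b_3\le5.\tag{7}$$
The estimates that follow are uniform over nonnegative $a,b$ satisfying (7).

**Step 2: A curve that separates the effect from all radii.** Let
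$$v(s)=\Big(\frac{1+s}{1-s},\ \frac{1-s}{1+s},\ \frac{1-s^2}{1+s^2}\Big).$$
Each coordinate has positive real part on the unit disc and equals $1$ at zero. Along this curve, $L_a^{\pm1}$, $L_b^{\pm1}$, $(L_a+L_b)^{-1}$ and $(L_a/L_b)^{\pm1/2}$ all have positive real part. By (F4) and (7), their Taylor coefficients are uniformly bounded.

Direct differentiation gives the following expressions for $\partial_x^2G_{a,b}$:
$$\begin{aligned}
\text{KL:}\quad&\frac{a_1^2}{L_a}-\frac{2a_1b_1}{L_b}+\frac{b_1^2L_a}{L_b^2},\\
\text{Hellinger:}\quad&\frac14\Big[\Big(\frac{a_1^2}{L_a}-\frac{2a_1b_1}{L_b}\Big)\sqrt{\frac{L_b}{L_a}}+\frac{b_1^2}{L_b}\sqrt{\frac{L_a}{L_b}}\Big],\\
\text{Jensen–Shannon:}\quad&\frac12\Big[\frac{a_1^2}{L_a}+\frac{b_1^2}{L_b}-\frac{(a_1+b_1)^2}{L_a+L_b}\Big].
\end{aligned}$$
The terms are products of at most three, two and one series with bounded coefficients, respectively. Therefore, with $\beta=1,2,3$ in these cases,
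$$\big|[s^k](\partial_x^2G_{a,b})(v(s))\big|\lesssim(k+1)^{3-\beta}.\tag{8}$$

For the effect, $\partial_x^2G_*=-2qy/(x+y)^3$. On the curve $x+y=2/q$, so
$$(\partial_x^2G_*)(v(s))=-\frac{(1-s)^2(1-s^2)^3}{4(1+s^2)^4}.$$
Its coefficients are $O((k+1)^3)$. Its odd part is $\frac s2(1+z)^3/(1-z)^4$ with $z=-s^2$. Hence, for odd $N=2j+1$,
$$\big|[s^N](\partial_x^2G_*)(v(s))\big|\ge\frac12\binom{j+3}3\ge\frac{N^3}{96}.\tag{9}$$

**Step 3: Two laws.** Put $\omega=48^{-N}$ and $e_1=(1,0,0)$. Define the linear functional
$$\nu(G)=\int\frac{G(v(s)+\omega e_1)-2G(v(s))+G(v(s)-\omega e_1)}{\omega^2}\,d\sigma_N(s).$$
It evaluates $G$ on the compact set $\{v(s)+\xi e_1:|s|\le\frac18,\ |\xi|\le\frac1{48}\}$. On this set $|v|\le4$, the normalized coordinates are at least $1/5$, and $\pi_1\in[\frac14,\frac34]$.

The third derivatives of the integrands in Step 2 are uniformly bounded on this set. Replacing the second difference by $\partial_x^2G$ therefore costs $O(\omega\,48^N)=O(1)$. Lemma A.3, (8) and (9) give, for odd $N$,
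$$|\nu(G_*)|\ge N^3/96-C,\qquad|\nu(G_{a,b})|\le C_1N^{3-\beta},\tag{10}$$
where we may take $C_1\ge1$.

Define a signed measure $\bar\nu$ on the simplex by $\int\varphi\,d\bar\nu=\nu\big(|v|\varphi(v/|v|)\big)$. It agrees with $\nu$ on functions that are homogeneous of degree one. Its total variation is at most $16\cdot48^{3N}$. Since $\nu$ annihilates linear functions, the positive and negative parts $\bar\nu^\pm$ have equal mass and equal first moments.

For $0<\kappa\le48^{-3N}/16$, complete each $\kappa\bar\nu^\pm$ to a probability measure $\lambda_\pm$ by adding the same atom at $(\frac13,\frac13,\frac13)$. The resulting laws satisfy Assumption 2.1 and give the same distribution to $(T,Y)$. In particular, each weight has the same normalization under both. Also $\lambda_+-\lambda_-=\kappa\bar\nu$.

**Step 4: Choice of parameters.** Let $N$ be the largest odd integer with $16\cdot48^{3N}\le1/\delta$, so that $N\asymp\ell$. Put $\kappa=\delta/(C_1N^{3-\beta})$. By (10), all radii differ by at most $\delta$, while the average effects differ by
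$$\Delta\gtrsim\kappa N^3\asymp\delta\ell^\beta.$$
Lemma A.2 proves (i) for $\beta=1,2,3$.

For any other $f$, including $\chi^2$, fix one odd $N$ with $|\nu(G_*)|\ge1$. The functions $G_{a,b}$ are uniformly bounded on the compact set, so $|\nu(G_{a,b})|\le C$. Taking $\kappa=\delta/C$ gives regret $\gtrsim\delta$. ∎

### A.4 Proof of Theorem 4.3

**Upper bound.** At each node, both group sizes are binomial with mean at least $\eta n/3$. By Chernoff's bound, both reach $n'$ except with probability $2e^{-\eta n/24}$. Given the group memberships, the covariates are independent with laws $P^{1-t}$ and $P^{t,s_k}$. By (6) and $\delta\ge1/n$,
$$\mathbb E|\hat\epsilon_{t,k}-\epsilon_t(s_k)|\le\delta+2e^{-\eta n/24}\log\Lambda\lesssim\delta.$$
Since $|\epsilon_t'(0)|\le2$, clipping cannot increase the error. Lemma 4.2 gives $\mathbb E|\hat d_t-\epsilon_t'(0)|\lesssim\delta\ell$. The remaining estimates in (3) are bounded averages with mean absolute error $O(n^{-1/2})$. Equation (2) now gives (4).

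**Lower bound.** Take $\lambda_\pm$ from the KL case of Appendix A.3. Let the model consist of all laws of the form in Step 1 for which $\Theta(X)$ has distribution $\lambda_+$ or $\lambda_-$. For $\hat\tau\equiv1$, each $\epsilon_t(s)$ varies by at most $\delta$ over this model. A constant estimator of it therefore meets the hypothesis. The target $1-2\mathbb E\tau$ takes two values that differ by $2\Delta\gtrsim\delta\ell$.

Fix maps $\Theta_\pm$ that realize $\lambda_\pm$. Draw independent uniform variables $U_0,\dots,U_{M-1}$ on $[0,1]$, and use the cell probabilities
$$x\mapsto\Theta_\pm\big((Mx+U_{\lfloor Mx\rfloor})\bmod1\big).$$
Every realization belongs to the model. With probability at least $1-n^2/M$, the integers $\lfloor MX_i\rfloor$ are distinct. Given such covariates, and averaging over the $U_j$, the pairs $(T_i,Y_i)$ are i.i.d. with the same law for both signs.

The two mixtures of sample laws are thus within $n^2/M$ in total variation. Taking $M\ge2n^2$ shows that every estimator has worst-case mean absolute error at least $\Delta/2$. ∎

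### A.5 Proof of Theorem 4.5

**Identity and upper bound.** With $\rho=dP^0/dP^1$,
$$\psi(c)=\mathbb E_{P^1}\frac{c}{c+(1-c)\rho},\qquad\frac{\psi(c)-c}{c(1-c)}=\mathbb E_{P^1}\frac{1-\rho}{c+(1-c)\rho}.$$
The last integrand integrates over $c\in[0,1]$ to $-\log\rho$, which proves (5).

By (6), $\psi$ is analytic and uniformly bounded on a fixed neighborhood of $[0,1]$. Let $F$ be the difference of $\psi$ for two compatible laws. Then $F(0)=F(1)=0$ and $|F|\le2\delta$, and Lemma A.1 gives $|F'|\lesssim\delta\ell^2$. By (5), their radii differ by at most
$$C\delta\int_0^{1/2}\min(\ell^2,1/c)\,dc\lesssim\delta\log\ell.$$

**Lower bound.** Let $\pi_1(X)=(1+S)/2$, where $S$ has law $\lambda$ on $[-\frac18,\frac18]$. Then
$$\epsilon_0=\frac1{2u_1}\int G\,d\lambda-\log\frac{u_1}{u_0},\qquad G(s)=(1+s)\log\frac{1+s}{1-s}.$$
Put $\nu=\sum_{k=2}^N\sigma_k$. This measure annihilates $1$ and $s$, and its total variation is at most $2\cdot48^N$. The errors in Lemma A.3 are summable. Hence, for series with uniformly bounded coefficients,
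$$\int F\,d\nu=\sum_{k=2}^N[s^k]F+O(1).$$
Since $2/k\le[s^k]G\le2$ for $k\ge1$, we get $\int G\,d\nu\ge2\log N-C$.

Every query has the form $\int L(s)R(s)\,d\lambda$. Here $L=\mathbb E[a\mid X]/\mathbb Ea$ is affine in $s$ with bounded coefficients. The other factor is
$$R(s)=\frac{\mathbb E[bo\mid X]}{\mathbb E[b\mid X]}=R(0)+\frac{\alpha s}{1-\gamma s},\qquad|\gamma|\le1,$$
which takes values in $[0,1]$ for all $s\in(-1,1)$. Letting $s\to\pm1$ gives $|\alpha|\le1-|\gamma|$. The coefficients of $R$ therefore have absolute sum at most $2$. It follows that $|\int LR\,d\nu|\le C_2$ for every query, where we may take $C_2\ge1$.

Choose the largest $N$ with $2\cdot48^N\le1/\delta$, and put $\kappa=\delta/C_2$. Complete $\kappa\nu^\pm$ to probability measures by adding the same atom at zero. The two laws have the same $u_1$, and all their query values differ by at most $\delta$. Their radii differ by $\gtrsim\delta\log N\asymp\delta\log\ell$. Given identical answers, any procedure has expected error at least half this gap under one of them. ∎
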